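# The Price of Sure Safety in Adaptive Control of Constrained Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning to control an unknown linear system with a quadratic cost, bounded disturbances, and hard constraints on states and actions. We require *sure safety*: the constraints must hold for every disturbance sequence and every model in the prior set, with no failure probability. We determine the cost of this requirement for every nondegenerate zero-mean disturbance distribution with no mass on the boundary of the disturbance box.

We give a polynomial-time, single-trajectory algorithm that is surely safe and has expected regret $\tilde O(\sqrt T+\Psi(T))$ against the optimal safe linear policy. Here $\Psi$ is an explicit functional of the distribution near the boundary. In dimension at least two, we prove that no surely safe algorithm can avoid the term $\Psi$. If all coordinates have the same power-law tail at the boundary, then $\Psi$ is bounded. Sure safety then comes at the $\sqrt T$ rate of unconstrained control, even though the set of unfalsified models may shrink at an arbitrarily slow polynomial rate. If the disturbance bound is loose, linear regret is unavoidable on some systems.

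## 1 Introduction

For the unconstrained linear quadratic regulator (LQR) with unknown dynamics, the optimal regret is of order $\sqrt T$ (Simchowitz and Foster, 2020). Physical systems also have limits on their states and actuators, which must be respected while the controller learns.

Li, Das, Shamma and Li (2021) formulated this problem on a single trajectory. They call an algorithm safe if it meets the constraints for every disturbance sequence in a given box. Their algorithm has $\tilde O(T^{2/3})$ regret and always meets the action constraints. Its state constraints, however, rest on a least-squares confidence set. They hold only with probability $1-p$, and only when the stochastic model of the disturbance is correct.

Robust adaptive model predictive control (MPC) obtains a deterministic guarantee by guarding against every model that the data have not falsified. This *membership set* can shrink very slowly. If the disturbance comes within distance $s$ of its bound with probability about $s^\beta$, the set has width about $t^{-1/\beta}$ at stage $t$. Tightening the constraints by this width costs about $T^{1-1/\beta}$ in total. This paper determines how much of that cost is necessary.

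**Our contributions.** We design a surely safe algorithm with regret $\tilde O(\sqrt T+\Psi(T))$, which does not need to know the disturbance distribution (Theorems 2 and 3). We prove a lower bound of order $\Psi(T)$ separately for each distribution (Theorem 4). We also show that nonlinear feedback is needed to attain these rates, although the benchmark is linear (Theorem 5).

The table gives the resulting worst-case rates in dimension $n\ge2$. Its first two rows refer to densities proportional to $\prod_j(1-w_j^2)^{\beta_j-1}$, with $\alpha=\min_j\beta_j>0$ and $\beta=\max_j\beta_j>2$.

| Disturbance | Surely safe affine feedback | Best surely safe algorithm |
|---|---|---|
| $\alpha=\beta$ | $\Omega(T^{1-1/\beta})$ | $\tilde\Theta(\sqrt T)$ |
| $\alpha\le\beta$ | $\Omega(T^{1-1/\beta})$ | $\tilde\Theta\big(T^{\max\{1/2,\,1-(\alpha+2)/\beta\}}\big)$ |
| loose bound | $\Omega(T)$ | $\Theta(T)$ |

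The membership set shrinks slowly exactly when disturbances rarely approach the boundary. Our controller obtains its safety margin by treating only those disturbances conservatively. A slow membership set therefore forces a large margin, but that margin is seldom paid for.

**Related work.** *Regret in constrained LQR.* Dean et al. (2019) study safe identification followed by robust synthesis. Schiffer and Janson (2024, 2025) prove $\tilde O(\sqrt T)$ bounds for scalar systems against nonlinear baselines, with safety holding with high probability. Their observation that truncating the unconstrained regulator is cheap when truncation is rare has a counterpart in our analysis. Hutchinson, Jiang and Alizadeh (2026) prove $\tilde O(\sqrt T)$ regret in any dimension under chance constraints. All these guarantees allow violations with positive probability.

*Set membership and robust adaptive MPC.* Deterministic constraint satisfaction is obtained by Lorenzen et al. (2019) and Lu et al. (2021), among others. Convergence of the membership set is studied by Bai et al. (1998), Li et al. (2024), and Xu and Li (2024). Our Lemma 3 adapts the boundary-visit argument of this literature to data concentrated near a subspace.

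*Nonlinear blends of linear controllers.* Yu and Ho (2020) split a disturbance by saturation and send the two parts to different linear controllers. For a known model, they show that the best blend is at least as good as the best linear policy. We borrow this architecture and combine it with the tube decomposition of Mayne et al. (2005). Our contribution is to tie the saturation level to the membership set and to prove that this is optimal for learning.

*Lower bounds.* Saligrama (2026) derives regret lower bounds from the need to stay safe under alternatives not yet excluded. Theorem 4 uses the zero-risk form of this principle.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The standard basis vectors are $\mathbf e_j$, and $\Pi_S$ is the Euclidean projection onto $S$. Superscripts $x$ and $u$ select the state and action blocks. Positive constants $c,C$ may change from line to line. They may depend on the known problem data and the disturbance distribution, but not on the true model, the horizon $T$, or the episode index $e$. "Large $e$" means larger than such a constant.

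## 2 Problem formulation

Let $z_t=(x_t,u_t)\in\mathbb R^{n+m}$ and $\theta=[A\ B]$. The system is
$$x_{t+1}=\theta_*z_t+w_t,\qquad x_0=0,\qquad w_t\in\mathbb W=[-1,1]^n,$$
where $\theta_*$ is unknown. The stage cost is $l(z)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$.

The constraints require $z_t$ to lie in a bounded polytope $\mathcal Z=\{z:g(z)\le1\}$, where $g(z)=\max_iD_iz$ and the $D_i$ are row vectors. With $z_{\max}=\max_{\mathcal Z}\|z\|$, we have $\|z\|\le z_{\max}g(z)$ for all $z$. A bounded polytope $\Theta_{\rm ini}\ni\theta_*$ is known.

**Definition 1 (Sure safety).** A causal, possibly randomized algorithm is *surely safe* if $z_t\in\mathcal Z$ for all $t$, every $\theta_*\in\Theta_{\rm ini}$, every disturbance sequence in $\mathbb W$, and every outcome of its own randomization.

**Regret and benchmark.** On model $\theta$, the policy $u_t=-Kx_t$ produces $z_t=\sum_{k=1}^t\Phi_k^K(\theta)w_{t-k}$, where
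$$\Phi^K_k(\theta)=\begin{bmatrix}I\\-K\end{bmatrix}(A-BK)^{k-1}.$$
For a sequence $\Phi=(\Phi_k)$, let $G(\Phi)=\max_i\sum_k\|D_i\Phi_k\|_1$. The gain $K$ is safe on $\theta$ exactly when $G(\Phi^K(\theta))\le1$.

Fix $\kappa\ge1$ and $\gamma\in(0,1)$, and call a matrix $M$ $(\kappa,\gamma)$-stable if $\|M^k\|\le\kappa(1-\gamma)^k$ for all $k\ge 0$. We use the benchmark of Li, Das, Shamma and Li (2021):
$$\mathcal K=\{K:\ \|K\|\le\kappa,\ A_*-B_*K\text{ is }(\kappa,\gamma)\text{-stable},\ G(\Phi^K(\theta_*))\le1\}.$$
Let $K^*\in\mathcal K$ minimize the long-run average cost, with value $J^*$. Define
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=0}^{T-1}l(z_t)-TJ^*.$$

**Assumptions.** The first assumption supplies a safe starting point.

**Assumption 1.** A gain $K_F$ with $\|K_F\|\le\kappa$ and a margin $\epsilon_F\in(0,1)$ are known. For every $\theta\in\Theta_{\rm ini}$, the matrix $A-BK_F$ is $(\kappa,\gamma)$-stable and $G(\Phi^{K_F}(\theta))\le1-\epsilon_F$.

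Li, Das, Shamma and Li assume that a strictly safe gain exists and that the prior set is small. We take the gain as given and impose no further limit on the size of the prior set. A *problem* is a choice of known data $(Q,R,D,\Theta_{\rm ini},K_F,\epsilon_F,\kappa,\gamma)$ satisfying Assumption 1.

The second assumption is used for regret and never for safety.

**Assumption 2.** The $w_t$ are i.i.d. with zero mean and covariance $\Sigma\succ0$, and $\mathbb P(\|w_t\|_\infty=1)=0$.

The last condition holds for every distribution with a density. The coordinates may be dependent. We call the disturbance bound *tight* if $\operatorname{ess\,sup}|w_j|=1$ for every coordinate $j$, and *loose* otherwise.

## 3 Preliminaries

### 3.1 Cost as a Distance from the Unconstrained Regulator

For $\theta\in\Theta_{\rm ini}$, let $P(\theta)$ be the stabilizing Riccati solution and $K_0(\theta)$ the optimal unconstrained gain. Put
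$$L(\theta)=(R+B^\top P(\theta)B)^{1/2}\,[K_0(\theta)\ \ I].$$
We omit the argument when $\theta=\theta_*$. The optimal unconstrained cost is $J_0=\operatorname{tr}(P\Sigma)$, and we write $\delta=(J^*-J_0)^{1/2}$.

The Riccati equation gives $l(z)+(\theta_*z)^\top P(\theta_*z)-x^\top Px=\|Lz\|^2$. Telescoping yields the standard relations
$$\mathrm{Regret}(T)\le\sum_{t<T}\big(\mathbb E\|Lz_t\|^2-\delta^2\big),\qquad \delta=f\big(\Phi^{K^*}(\theta_*)\big),\tag{1}$$
where $f(\Phi)^2=\sum_k\|L\Phi_k\Sigma^{1/2}\|_F^2$.

### 3.2 The Disturbance near the Boundary

For $s\ge1$ and $\lambda\in[0,1]$, define
$$\xi(s)=\min\Big\{a\ge0:\ \min_j\mathbb P(|w_j|\ge1-a)\ge\tfrac1s\Big\},\qquad \psi(\lambda)=\mathbb E\big(\|w\|_\infty-1+\lambda\big)_+^2 .$$
Set $\xi(s)=1$ for $s<1$ and $\psi(\lambda)=\psi(1)$ for $\lambda>1$.

Thus $\xi(t)$ is the depth of the thinnest boundary layer that every coordinate visits about once in $t$ stages. It is nonincreasing, and it tends to zero exactly when the bound is tight. The quantity $\psi(\lambda)$ is the mean squared amount removed by clipping $w$ to $(1-\lambda)\mathbb W$. Our bounds are stated in terms of
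$$\Psi_\Gamma(T)=\sum_{t=1}^T\psi\big(\Gamma\xi(t)\big),\qquad\Gamma\ge1 .$$

## 4 Surely Safe Adaptive Control Algorithm

The algorithm keeps the two-phase episodes of Li, Das, Shamma and Li (2021). Its parameters $\kappa_1,\rho,\nu,\bar\eta,b$ and its memory length $H=O(e)$ depend only on the known data. They are specified in Appendix A.

**(i) Clipped disturbance-action policy.** Fix a model estimate $\hat\theta$, a response $\Phi=(\Phi_1,\dots,\Phi_H)$, and clipping depths $\lambda_t\in(0,1]$. The controller is
$$\bar w_t=\Pi_{(1-\lambda_t)\mathbb W}(x_{t+1}-\hat\theta z_t),\qquad \zeta_t=\sum_{k=1}^H\Phi_k\bar w_{t-k},\qquad u_t=\zeta_t^u-K_F(x_t-\zeta_t^x).\tag{2}$$
Terms $\bar w_s$ from before the current phase are taken to be zero.

The response $\Phi$ handles the clipped disturbance and uses about a fraction $1-\lambda_t$ of each constraint. The gain $K_F$ handles the remainder and uses about $(1-\epsilon_F)\lambda_t$. This leaves a margin of order $\epsilon_F\lambda_t$ for model error.

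**(ii) Certified certainty equivalence.** Given a membership set $\Theta^{(e)}\ni\hat\theta$, define
$$\omega(z)=\max_{\theta\in\Theta^{(e)}}\|(\theta-\hat\theta)z\|_\infty,\qquad\Omega(\Phi)=\sum_{k=1}^H\sum_{j=1}^n\omega(\Phi_k\mathbf e_j).$$
The seminorm $\omega$ bounds the one-step prediction error. For a depth $\lambda$, we solve
$$\begin{aligned}\min_\Phi\quad&\hat f(\Phi)^2=\textstyle\sum_{k=1}^H\|L(\hat\theta)\Phi_k\hat\Sigma^{1/2}\|_F^2\\ \text{s.t.}\quad&\Phi_1^x=I,\qquad\Phi^x_{k+1}=\hat\theta\Phi_k\ \ (k<H),\qquad\|\Phi_k\|_{\max}\le\kappa_1\rho^k,\\&G(\Phi)\le1+\epsilon_F\lambda/4,\qquad\Omega(\Phi)\le\epsilon_F\lambda/16 .\end{aligned}\tag{3}$$
The constraint on $G$ is looser than the nominal one, because part of the margin created by clipping is spent on performance. The constraint on $\Omega$ charges for uncertainty only in the directions that $\Phi$ uses.

**(iii) Safe transitions.** In a phase occupying stages $t_1\le t<t_2$, with target depth $\lambda$, we set
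$$\lambda_t=\min\Big\{1,\ \max\big\{\lambda,\ \exp(-\nu(t-t_1)),\ \exp(-\nu(t_2-H-t))\big\}\Big\}.\tag{4}$$
This is a multiplicative version of the slow-variation idea of Li, Das and Li (2021). Since the margin is proportional to $\lambda_t$, a transition takes only logarithmically many stages.

> **Algorithm 1.** For episodes $e=1,2,\dots$:
>
> 1. *Phase 1 (exploration).* For $N_e=\lceil2^{e/2}\rceil$ stages, play $u_t=-K_Fx_t+\eta_t$, with $\eta_t$ independent and uniform on $\{\pm\bar\eta\}^m$.
> 2. *Model update.* Let $\Theta^{(e)}=\{\theta\in\Theta_{\rm ini}:x_{s+1}-\theta z_s\in\mathbb W\text{ for all past }s\}$. Let $\hat\theta$ be the Frobenius projection onto $\Theta^{(e)}$ of a least-squares estimate from this Phase 1. Let $\hat\Sigma$ and $\hat\psi(\lambda)$ be the averages of $\hat w_t\hat w_t^\top$ and $(\|\hat w_t\|_\infty-1+\lambda)_+^2$ over this Phase 1, where $\hat w_t=x_{t+1}-\hat\theta z_t$.
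> 3. *Policy update.* Solve (3) for each $\lambda\in\Lambda_e=\{1,2^{-1},\dots,2^{-e}\}$. Choose the feasible pair $(\Phi,\lambda)$ minimizing $\hat f(\Phi)+b\,\hat\psi(\lambda)^{1/2}$. If no program is feasible, or if $z_{\max}\sum_{j=1}^{n+m}\omega(\mathbf e_j)>\epsilon_F/16$, use the fallback $(\Phi,\lambda)=(0,1)$.
> 4. *Phase 2 (exploitation).* For $2^e$ stages, run (2) with the schedule (4).

The fallback simply plays $K_F$. Since $\Theta^{(e)}$ is a polytope, linear programming duality turns the constraint on $\Omega$ into linear constraints with auxiliary variables. Each instance of (3) is therefore a convex quadratic program whose size is polynomial in the problem size and the elapsed time.

## 5 Theoretical Analysis

### 5.1 Estimation Error Bound

The algorithm uses least squares to choose a good policy and the membership set to certify it. The two converge at different speeds. Let $r_e=\max_{\theta\in\Theta^{(e)}}\|\theta-\theta_*\|$.

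**Theorem 1 (Estimation error bound).** Under Assumptions 1 and 2, for large $e$, the following event $\mathcal E_e$ has probability at least $1-2\cdot4^{-e}$:
$$\|\hat\theta-\theta_*\|+\|\hat\Sigma-\Sigma\|+\max_{\lambda\in\Lambda_e}\big|\hat\psi(\lambda)^{1/2}-\psi(\lambda)^{1/2}\big|\le\Delta_e:=C\sqrt{e/N_e},\qquad r_e\le C\,\xi(cN_e/e^2).$$

We take the constant in $\Delta_e$ to be at least one, so that $\Delta_e\ge2^{-e}$.

### 5.2 Constraint Satisfaction

**Theorem 2 (Sure safety).** Under Assumption 1, Algorithm 1 is well defined at every stage and is surely safe.

The disturbances may be biased, state-dependent, or chosen by an adversary who knows the algorithm's random choices.

### 5.3 Regret Bound

**Theorem 3 (Regret bound).** Under Assumptions 1 and 2, there are constants $c,C>0$ and $\Gamma\ge1$ such that, for all $\theta_*\in\Theta_{\rm ini}$ and $T\ge2$, Algorithm 1 satisfies
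$$\mathrm{Regret}(T)\le C\sqrt T\log T+C\,\Psi_\Gamma(T)\log^3T-c\,(J^*-J_0)\,T .$$
If the disturbance bound is tight, then also $\mathrm{Regret}(T)\le o(T)-c(J^*-J_0)T$.

**On the negative term.** Suppose the bound is tight and the constraints raise the cost of the best linear policy. Then the learner eventually beats that policy by a constant per stage. The hardest instances are those where the unconstrained regulator is on the edge of being safe.

### 5.4 Regret Lower Bounds

In this subsection $n\ge2$, and we fix any distribution satisfying Assumption 2. The algorithms may know this distribution and the horizon.

**Theorem 4 (Price of sure safety).** For every $\Gamma\ge1$, there are constants $c,C>0$ and $n$ single-input problems, each with a designated true model, with the following property. For each $T\ge3$, there is one of these problems on which every surely safe algorithm has
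$$\mathrm{Regret}(T)\ge c\,\Psi_\Gamma(T)-C\log T.$$

Theorem 3 gives some $\Gamma$ for each problem, and Theorem 4 gives problems for each $\Gamma$. The family $\Psi_\Gamma$ thus determines, up to logarithmic factors, every worst-case rate above $\sqrt T$.

Call an algorithm *affine* if $u_t$ is an affine function of $x_t$ whose coefficients are chosen before $x_t$ is observed. The coefficients may depend arbitrarily on earlier data.

**Theorem 5 (Further lower bounds).** For each statement below, there is a problem on which it holds for all $T$, for some $\theta_*\in\Theta_{\rm ini}$.

- (a) Every surely safe affine algorithm has $\mathrm{Regret}(T)\ge c\sum_{t=1}^T\xi(t)-C$.
- (b) If the bound is tight, every surely safe algorithm has regret at least $c\sum_{t=1}^T\xi(t)-C$ against the optimal safe *nonlinear* policy.
- (c) Suppose that, for some coordinate $k$ and some $I_0<\infty$, the Hellinger affinity between the laws of $w$ and $w+s\mathbf e_k$ is at least $1-I_0s^2$ for all $s$. Then every surely safe algorithm has $\mathrm{Regret}(T)\ge c\sqrt T-C$. Here $\theta_*$ may depend on the algorithm and on $T$.

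**Corollary 1.** Let $n\ge2$ and let Assumption 2 hold.

- (i) Sure safety with $o(T)$ regret is possible on every problem if and only if the disturbance bound is tight.
- (ii) Suppose $\mathbb P(|w_j|\ge1-s)\asymp s^{\beta_j}$ as $s\to0$, and let $\alpha=\min_j\beta_j$ and $\beta=\max_j\beta_j$. Then Algorithm 1 has regret $\tilde O\big(T^{\max\{1/2,\,1-(\alpha+2)/\beta\}}\big)$. The exponent is optimal when it exceeds $1/2$, and also under the condition of Theorem 5(c).

In particular, the regret is $\tilde O(\sqrt T)$ whenever $\beta\le2\alpha+4$, and this threshold is sharp. When $\alpha=\beta$, the sum $\Psi_\Gamma(T)$ is bounded in $T$.

## 6 Discussions and Future Work

**Comparing with tube MPC.** Li, Das, Shamma and Li (2021) show that the tube MPC of Mayne et al. (2005) has the same average cost as its fixed linear gain. Whenever that gain lies in $\mathcal K$, Theorem 3 also holds against this MPC run with the true model.

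**Comparing with all safe policies.** By Theorem 5(b), the rates of Theorem 3 do not extend to all nonlinear benchmarks. A safe linear policy approaches a constraint only after extreme disturbances. The optimal nonlinear policy can use all the available margin for a constant fraction of the time.

**Future work.** Our bounds concern expected regret, and we have not optimized their dependence on the dimensions. We leave open (i) distributions with mass on the boundary of $\mathbb W$, (ii) the lower bound for $n=1$, (iii) rates below $\sqrt T$ when the condition of Theorem 5(c) fails, and (iv) the exact price of sure safety against nonlinear benchmarks.

# Appendices

- Appendix A fixes the parameters and decomposes the trajectory.
- Appendix B proves Theorem 1.
- Appendix C proves Theorem 2.
- Appendix D proves Theorem 3.
- Appendix E proves Theorems 4 and 5 and Corollary 1.

## A Preparations: Parameters and State Decomposition

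### A.1 Parameters

**Lemma 1.** There are $\kappa_1\ge1$, $\rho\in(0,1)$ and $r_0>0$, depending only on the known data, such that the following holds. For all $\theta_*\in\Theta_{\rm ini}$, all $K,K'\in\mathcal K\cup\{K_0\}$, and all $\theta,\theta'$ within distance $r_0$ of $\theta_*$,
$$\|\Phi_k^K(\theta)\|\le\kappa_1\rho^k,\qquad\sum_k\|\Phi_k^K(\theta)-\Phi_k^{K'}(\theta')\|\le C\big(\|K-K'\|+\|\theta-\theta'\|\big).$$
The map $L(\cdot)$ is Lipschitz on $\Theta_{\rm ini}$. Under Assumption 2, $c\|K^*-K_0\|\le\delta\le C$.

*Proof.* The stabilizing Riccati solution is smooth on the open set of stabilizable pairs. This follows from the implicit function theorem, since the derivative of the Riccati equation in $P$ is an invertible Lyapunov operator. The set $\Theta_{\rm ini}$ is compact, convex, and contained in that open set. Hence $K_0(\cdot)$ and $L(\cdot)$ are Lipschitz on it.

The matrices $A-BK_0(\theta)$ form a compact set of stable matrices, so their powers decay uniformly and geometrically. The closed loops of gains in $\mathcal K$ decay uniformly by definition. If $\|M^k\|\le Cq^k$ for all $k$, then expanding the power gives $\|(M+E)^k\|\le C(q+C\|E\|)^k$. This proves the first bound for small $r_0$. The second follows from
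$$M^k-M'^k=\sum_{i<k}M^i(M-M')M'^{\,k-1-i}.$$

Finally, (1) gives $\delta\le C$. The term $k=1$ in (1) gives $\delta\ge\|R^{1/2}(K_0-K^*)\Sigma^{1/2}\|_F$. ∎

Choose $\kappa_2\ge1$ so that every $(n+m)\times n$ matrix $X$ with $\|X\|_{\max}\le\kappa_1$ satisfies
$$\|D_iX\|_1\le\kappa_2,\qquad\|Xv\|\le\kappa_2\|v\|_\infty,\qquad\|\theta Xv\|_\infty\le\kappa_2\|v\|_\infty$$
for all $i$, $v$ and $\theta\in\Theta_{\rm ini}$. The remaining parameters are chosen as follows.

- The rate $\nu>0$ satisfies $\kappa_2\sum_{k\ge1}\rho^k(\exp(\nu k)-1)\le\epsilon_F/8$.
- In episode $e$, $H$ is the least positive integer with $\kappa_2\rho^H\le2^{-e}\epsilon_F/16$.
- The level $\bar\eta>0$ satisfies $\|B\eta\|_\infty\le\epsilon_F/8$ and $g(0,\eta)\le\epsilon_F/8$ whenever $\|\eta\|_\infty\le\bar\eta$ and $\theta\in\Theta_{\rm ini}$.
- The weight $b$ is any constant with $b\ge2\kappa_2(1-\rho)^{-1}\max_{\Theta_{\rm ini}}\|L(\theta)\|$.

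### A.2 State Decomposition

In Phase 1, put $\lambda_t=1$, $\bar w_t=0$, $\Phi=0$ and $\zeta_t=0$. In Phase 2, put $\eta_t=0$. The schedule (4) equals one at both ends of its phase. Therefore, along the whole trajectory,
$$\exp(-\nu k)\lambda_t\le\lambda_{t-k}\le\exp(\nu k)\lambda_t .\tag{5}$$
Write $\Phi^F=\Phi^{K_F}(\theta_*)$. Since $K_F\in\mathcal K$, Lemma 1 applies to it.

**Lemma 2.** For all $t$,
$$z_t=\zeta_t+(0,\eta_t)+\tilde z_t,\qquad\tilde z_t=\sum_{k=1}^t\Phi^F_kd_{t-k},$$
where, with $\hat\theta,\Phi,H$ belonging to the phase that contains $t$,
$$d_t=w_t-\bar w_t+(\theta_*-\hat\theta)\zeta_t+\hat\theta\Phi_H\bar w_{t-H}+B_*\eta_t .\tag{6}$$
In particular, $d_t$ and $z_t$ are bounded by a constant. In Phase 2,
$$\|w_t-\bar w_t\|_\infty\le(\|w_t\|_\infty-1+\lambda_t)_++\|(\theta_*-\hat\theta)z_t\|_\infty .\tag{7}$$

*Proof.* The equality constraints in (3) give
$$\zeta^x_{t+1}=\bar w_t+\hat\theta\zeta_t-\hat\theta\Phi_H\bar w_{t-H}.$$
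This also holds across the end of Phase 2. Indeed, $\bar w$ vanishes during the last $H$ stages, so the sum in (2) is zero at $t_2$. In Phase 1 and under the fallback, both sides are zero.

Let $\tilde x_t=x_t-\zeta_t^x$. Subtracting the identity above from the dynamics gives $\tilde x_{t+1}=(A_*-B_*K_F)\tilde x_t+d_t$. The control law gives $\tilde z_t=(\tilde x_t,-K_F\tilde x_t)$, which proves the decomposition.

Every term in (6) is bounded, because $\bar w_t\in\mathbb W$ and $\Phi$ decays geometrically. Finally, clipping is 1-Lipschitz in $\|\cdot\|_\infty$, which gives (7). ∎

## B Estimation Error Bounds

The next lemma bounds the membership set along the range of a matrix $M$ when the data lie near that range.

**Lemma 3.** Fix a matrix $M$. Suppose that $\|z_t-My_t\|\le q_t$ at $N$ given stages $t$, where:

- the triples $(y_t,q_t,w_t)$ are i.i.d., and $w_t$ is independent of $(y_t,q_t)$;
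- $\mathbb Ey_t=0$, $\operatorname{Cov}(y_t)\succeq c_yI$, and $\|y_t\|\le C_y$.

There is $C$, depending only on $c_y$, $C_y$ and the dimensions, such that if $N\ge Ce$, the following holds with probability at least $1-4^{-e}$. Every $\theta$ with $x_{t+1}-\theta z_t\in\mathbb W$ at these stages satisfies
$$\|(\theta-\theta_*)M\|\le C\Big(\xi\big(N/(Ce)\big)+\|\theta-\theta_*\|\,\mathbb Eq_t\Big).$$

*Proof.* For a unit vector $p$, the variable $Y=p^\top y_t$ has $\mathbb EY_+=\frac12\mathbb E|Y|\ge c_y/(2C_y)$. Put $a_0=c_y/(4C_y)$ and $p_0=c_y/(8C_y^2)$. Since $\mathbb EY_+\le a_0+C_y\mathbb P(Y\ge a_0)$, we have $\mathbb P(Y\ge a_0)\ge2p_0$. Markov's inequality then gives
$$\mathbb P\big(p^\top y_t\ge a_0,\ q_t\le\mathbb Eq_t/p_0\big)\ge p_0 .$$

Let $s=N/(Ce)\ge1$, and fix an $a_0/(2C_y)$-net of the unit sphere. For a net point $p$ and a coordinate $j$, let $\varsigma_t\in\{\pm1\}$ be the sign of $w_{t,j}$. Call $t$ a *witness* for $(p,j)$ if
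$$1-|w_{t,j}|\le\xi(s),\qquad\varsigma_tp^\top y_t\ge a_0,\qquad q_t\le\mathbb Eq_t/p_0 .$$
Conditioning on $w_t$ shows that each stage is a witness with probability at least $p_0/s$. The probability of having no witness is thus at most $\exp(-p_0Ce)$. The number of pairs $(p,j)$ is constant. For large $C$, all pairs have witnesses with probability at least $1-4^{-e}$.

Take $\theta$ as in the statement, and let $\vartheta$ be row $j$ of $\theta_*-\theta$. The condition $|w_{t,j}+\vartheta z_t|\le1$ implies $\varsigma_t\vartheta z_t\le1-|w_{t,j}|$. If $\vartheta M\neq0$, choose the net point $p$ nearest to its direction. At a witness for $(p,j)$,
$$\frac{a_0}2\|\vartheta M\|\le\varsigma_t\vartheta My_t\le\xi(s)+\|\vartheta\|\,\mathbb Eq_t/p_0 .$$
Summing over the rows completes the proof. ∎

**Proof of Theorem 1.** All sums below run over Phase 1 of episode $e$.

*Least squares.* The fresh noise $(w_{t-1},\eta_t)$ enters $z_t$ through the invertible matrix $\begin{bmatrix}I&0\\-K_F&I\end{bmatrix}$. Hence the conditional second moment of $z_t$, given the earlier noise, is at least $cI$. Since $z_t$ is bounded, the Azuma–Hoeffding inequality applied entrywise gives, for large $e$,
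$$\sum_tz_tz_t^\top\succeq cN_eI,\qquad\Big\|\sum_tw_tz_t^\top\Big\|_F\le C\sqrt{eN_e},$$
except with probability $4^{-e}/3$. The least-squares error is therefore at most $C\sqrt{e/N_e}$ in Frobenius norm. Projection onto the convex set $\Theta^{(e)}\ni\theta_*$ does not increase it. It follows that $\|\hat w_t-w_t\|\le C\sqrt{e/N_e}$.

*Moments.* The bound on $\hat\Sigma$ now follows from Hoeffding's inequality, except with probability $4^{-e}/3$.

By Minkowski's inequality, replacing $\hat w_t$ with $w_t$ changes $\hat\psi(\lambda)^{1/2}$ by at most $C\sqrt{e/N_e}$. The resulting average $\bar\psi$ consists of i.i.d. terms in $[0,1]$. Bernstein's inequality gives
$$|\bar\psi-\psi|\le C\big(\sqrt{\psi e/N_e}+e/N_e\big)$$
at all $e+1$ grid points, except with probability $4^{-e}/3$. Treating $\psi\ge e/N_e$ and $\psi<e/N_e$ separately gives $|\bar\psi^{1/2}-\psi^{1/2}|\le C\sqrt{e/N_e}$.

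*Membership set.* Split Phase 1 into at least $cN_e/e$ disjoint blocks $[t-H,t]$. For the last stage $t$ of each block, let
$$y_t=(0,\eta_t)+\sum_{k=1}^H\Phi_k^F(w_{t-k}+B_*\eta_{t-k}).$$
These vectors are bounded and centered, with covariance at least $cI$. By Lemma 2, $\|z_t-y_t\|\le C\rho^H\le C2^{-e}$. Lemma 3 with $M=I$ gives
$$r_e\le C\xi(cN_e/e^2)+C2^{-e}r_e,$$
except with probability $4^{-e}$. For large $e$, the last term is absorbed into the left side. ∎

## C Constraint Satisfaction

**Proof of Theorem 2.** For every disturbance sequence in $\mathbb W$, we have $\theta_*\in\Theta^{(e)}$. The algorithm is therefore well defined, and $\|(\theta_*-\hat\theta)z\|_\infty\le\omega(z)$ for all $z$. We prove by induction on $t$ that
$$\|d_t\|_\infty\le(1+\epsilon_F/4)\lambda_t\qquad\text{and}\qquad g(z_t)\le1 .$$

Assume the first inequality at all earlier stages. Lemma 2, (5), Assumption 1 and the choice of $\nu$ give
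$$\begin{aligned}g(\tilde z_t)&\le\Big(1+\frac{\epsilon_F}4\Big)\lambda_t\max_i\sum_k\|D_i\Phi_k^F\|_1\exp(\nu k)\\&\le\Big(1+\frac{\epsilon_F}4\Big)\Big(1-\frac{7\epsilon_F}8\Big)\lambda_t\le\Big(1-\frac{\epsilon_F}2\Big)\lambda_t .\end{aligned}\tag{8}$$

**Case 1: Phase 1 or the fallback.** Here $\lambda_t=1$, $\zeta_t=0$ and $d_t=w_t+B_*\eta_t$. Thus $\|d_t\|_\infty\le1+\epsilon_F/8$ and $g(z_t)\le1-\epsilon_F/2+\epsilon_F/8\le1$.

**Case 2: Phase 2 with a solution of (3).** Here $\lambda_t\ge\lambda\ge2^{-e}$. The last constraint of (3) gives
$$\omega(\zeta_t)\le\Omega(\Phi)\le\epsilon_F\lambda_t/16.$$
The test in Step 3 and (8) give
$$\omega(\tilde z_t)\le z_{\max}g(\tilde z_t)\sum_j\omega(\mathbf e_j)\le\epsilon_F\lambda_t/16 .$$
By (7), $\|w_t-\bar w_t\|_\infty\le(1+\epsilon_F/8)\lambda_t$. In (6), the term $(\theta_*-\hat\theta)\zeta_t$ has sup norm at most $\epsilon_F\lambda_t/16$. The same holds for $\hat\theta\Phi_H\bar w_{t-H}$ by the choice of $H$. This proves the bound on $d_t$.

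Next, (5) gives
$$\|\bar w_{t-k}\|_\infty\le1-\lambda_t\exp(-\nu k)\le1-\lambda_t+\lambda_t(\exp(\nu k)-1).$$
Hence
$$g(\zeta_t)\le(1-\lambda_t)G(\Phi)+\frac{\epsilon_F\lambda_t}8\le1-\lambda_t+\frac{3\epsilon_F\lambda_t}8 .$$
Adding (8) gives $g(z_t)\le1-\epsilon_F\lambda_t/8$, which completes the induction. ∎

## D Regret Analysis

If the bound is loose, then $\inf_t\xi(t)>0$. For large $\Gamma$ we have $\Psi_\Gamma(T)=\psi(1)T$ with $\psi(1)>0$, so Theorem 3 follows from the boundedness of the costs.

From now on the bound is tight. By Theorem 1, on $\mathcal E_e$ the radius $r_e$ is then below any prescribed constant for large $e$. We also need the width of the membership set along the unconstrained optimal policy:
$$a_e=\max_{\theta\in\Theta^{(e)}}\|(\theta-\theta_*)M_0\|\le Cr_e,\qquad M_0=\begin{bmatrix}I\\-K_0\end{bmatrix}.$$
The proof bounds the cost of episode $e$ in terms of $a_e$, and then bounds $a_e$ in terms of the cost of episode $e-1$.

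### D.1 A Good Feasible Pair

**Lemma 4.** There are constants $C_*\ge2$, $\mu_0>0$ and $c_1\in(0,1/4]$ such that the nondecreasing function $\phi(\mu)=b\,\psi(C_*\mu)^{1/2}$ satisfies $\phi(\mu)\le\mu/4$ on $[0,\mu_0]$, and the following holds. For large $e$, on $\mathcal E_e$, the fallback is not used, and the chosen pair satisfies
$$f(\Phi)+b\,\psi(\lambda)^{1/2}\le(1-2c_1)\delta+C\Delta_e+\phi(a_e).$$

*Proof.* For $h\in[0,\delta]$, let $\tau=h/\delta$, with $\tau=1$ if $\delta=0$. Let $\Phi'$ consist of the first $H$ terms of
$$(1-\tau)\Phi^{K^*}(\hat\theta)+\tau\Phi^{K_0}(\hat\theta).$$
For large $e$, Lemma 1 shows that $\Phi'$ meets the equality and decay constraints of (3). It also gives
$$\sum_k\|\Phi_k^{K^*}(\hat\theta)-\Phi_k^{K_0}(\hat\theta)\|\le C\delta,\qquad\sum_k\|\Phi_k^{K^*}(\hat\theta)-\Phi_k^{K^*}(\theta_*)\|\le C\Delta_e .$$

The columns of $\Phi_k^{K_0}(\hat\theta)$ lie in the range of $M_0$, and $LM_0=0$. Since $\hat\theta\in\Theta^{(e)}$, we have $\omega(M_0x)\le2a_e\|x\|$ and $\omega(z)\le2r_e\|z\|$. Together with (1) and the safety of $K^*$, these facts give
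$$f(\Phi')\le\delta-h+C\Delta_e,\qquad G(\Phi')\le1+C(h+\Delta_e),\qquad\Omega(\Phi')\le C\big(a_e+r_e(\delta-h)\big).$$

Let $\mu=\max\{h,\Delta_e,a_e,r_e(\delta-h)\}$. There is thus a constant $C_*\ge2$, independent of $h$, such that $\Phi'$ is feasible for every $\lambda\ge C_*\mu/2$. Since $\mu\ge2^{-e}$, the grid contains a point $\lambda'\in[C_*\mu/2,C_*\mu]$ whenever $C_*\mu\le1$.

By Assumption 2,
$$\psi(\lambda)\le\lambda^2\,\mathbb P(\|w\|_\infty>1-\lambda)=o(\lambda^2)\qquad(\lambda\to0).$$
We can therefore choose $\mu_0\in(0,1/C_*]$ with $\phi(\mu)\le\mu/4$ on $[0,\mu_0]$.

Now take $h=\min\{\delta,\mu_0\}$. Since $\delta\le C$, we have $h\ge4c_1\delta$ for a constant $c_1\in(0,1/4]$. For large $e$, each of $\Delta_e$, $a_e$ and $r_e\delta$ is at most $\mu_0$. Moreover, $r_e(\delta-h)\le h$, because $\delta>h$ only when $h=\mu_0$. Thus $\mu=\max\{h,\Delta_e,a_e\}\le\mu_0$, and the feasible pair $(\Phi',\lambda')$ satisfies
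$$f(\Phi')+b\,\psi(\lambda')^{1/2}\le\delta-h+C\Delta_e+\phi(\mu)\le\delta-\tfrac34h+C\Delta_e+\phi(a_e).$$
The test in Step 3 also passes for large $e$, since $r_e$ is small.

On $\mathcal E_e$, we have $\|L(\hat\theta)-L\|\le C\Delta_e$. Since $\Sigma\succ0$, also $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le C\Delta_e$. Hence $\hat f+b\hat\psi^{1/2}$ and $f+b\psi^{1/2}$ differ by at most $C\Delta_e$ on all feasible pairs. The chosen pair minimizes the former, which proves the claim. ∎

### D.2 Cost and Information in Phase 2

Call a stage of Phase 2 *steady* if $t_1+H+e/\nu\le t\le t_2-H-e/\nu$. At a steady stage, $\lambda_s=\lambda$ for all $s\in[t-H,t]$. All but $Ce$ stages of the phase are steady.

For large $e$, on $\mathcal E_e$, define
$$V_e=f(\Phi)+b\,\psi(\lambda)^{1/2}+C_0\Delta_e,$$
where $C_0\ge1$ is a sufficiently large constant. In all other cases, put $V_e=\|L\|z_{\max}$. Then $V_e\le C$, and $V_e$ is determined by the history $\mathcal G_e$ at the start of Phase 2 of episode $e$.

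**Lemma 5.**

- (a) At every steady stage, $\mathbb E[\|Lz_t\|^2\mid\mathcal G_e]\le V_e^2$.
- (b) Let $\xi_e=\xi(c2^e/e^2)$, with a small constant $c\le1/2$. For large $e$, with probability at least $1-C4^{-e}$,
$$a_e\le C(\xi_e+r_eV_{e-1}).$$

*Proof.* When $V_e$ is defined as $\|L\|z_{\max}$, part (a) follows from Theorem 2. Otherwise, condition on $\mathcal G_e$ within $\mathcal E_e$, and put
$$z_t^\circ=\sum_{k=1}^H\Phi_kw_{t-k},\qquad o_s=(\|w_s\|_\infty-1+\lambda)_+ .$$
Let $t$ be steady and $s\in[t-H,t-1]$. By (6) and (7), both $\|w_s-\bar w_s\|_\infty$ and $\|d_s\|_\infty$ are at most $o_s+C\Delta_e$. The terms with $k>H$ in Lemma 2 contribute at most $C\rho^H\le C\Delta_e$. Therefore
$$\|z_t-z_t^\circ\|\le2\kappa_2\sum_{k=1}^H\rho^ko_{t-k}+C\Delta_e .\tag{9}$$
Conditionally, $\mathbb E\|Lz_t^\circ\|^2=f(\Phi)^2$ and $\mathbb Eo_s^2=\psi(\lambda)$. Minkowski's inequality and the choice of $b$ give (a).

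For (b), let $y_t$ be the state block of $z_t^\circ$. It is bounded and centered. Its covariance is at least $\Sigma$, because $\Phi_1^x=I$. Also,
$$z_t^\circ-M_0y_t=\big(0,\ [K_0\ I]z_t^\circ\big),$$
which has norm at most $C\|Lz_t^\circ\|$.

Let $q_t$ be $C\|Lz_t^\circ\|$ plus the right side of (9). Then $\|z_t-M_0y_t\|\le q_t$ and $\mathbb E[q_t\mid\mathcal G_e]\le CV_e$. The pair $(y_t,q_t)$ is a fixed function of $w_{t-H},\dots,w_{t-1}$. Steady stages spaced $H+1$ apart therefore meet the hypotheses of Lemma 3, and there are at least $c2^e/e$ of them.

Every model in $\Theta^{(e+1)}$ is consistent with these stages. Lemma 3 with $M=M_0$ gives $a_{e+1}\le C(\xi_{e+1}+r_{e+1}V_e)$, with conditional probability at least $1-4^{-e}$. Adding the failure probability of $\mathcal E_e$ and shifting the index proves (b). ∎

### D.3 Proof of Theorem 3

For large $e$, the event $\mathcal E_e$ and the bound of Lemma 5(b) hold together with probability at least $1-C4^{-e}$. On this event,
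$$a_e\le\max\{2C\xi_e,\ 2Cr_eV_{e-1}\}.$$
For large $e$, we also have $2Cr_eV_{e-1}\le\mu_0$ and $Cr_e/2\le c_1$. The properties of $\phi$ then give
$$\phi(a_e)\le\phi(2C\xi_e)+c_1V_{e-1}.$$
Combining this with Lemma 4, there is a constant $\Gamma\ge1$ such that
$$V_e\le(1-2c_1)\delta+c_1V_{e-1}+\chi_e,\qquad\chi_e=C\Delta_e+b\,\psi(\Gamma\xi_e)^{1/2}.$$

Let $Y_e=(V_e-(1-c_1)\delta)_+$. Since $V_{e-1}\le\delta+Y_{e-1}$ and $c_1\le1/4$, we obtain $Y_e\le Y_{e-1}/4+\chi_e$ on this event. As $Y_e\le C$ always,
$$\mathbb EY_e^2\le\tfrac18\mathbb EY_{e-1}^2+2\chi_e^2+C4^{-e}$$
for large $e$.

Let $E$ be the episode containing stage $T-1$, so that $2^E\le2T$. Multiplying by $2^e$ and summing gives
$$\sum_{e\le E}2^e\,\mathbb EY_e^2\le C+C\sum_{e\le E}2^e\chi_e^2 .$$

By convexity of the square, $V_e^2\le(1-c_1)\delta^2+Y_e^2/c_1$. At most $C\sum_{e\le E}(N_e+e)\le C\sqrt T$ stages are not steady, and each has bounded cost. Equation (1) and Lemma 5(a) now give
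$$\mathrm{Regret}(T)\le-c_1\delta^2T+C\sqrt T+C\sum_{e\le E}2^e\Delta_e^2+C\sum_{e\le E}2^e\psi(\Gamma\xi_e).\tag{10}$$

The first sum is at most $C\sqrt T\log T$. For the second, let $s_e=c2^e/e^2\le T$. If $s_e\ge1$, monotonicity gives $\lfloor s_e\rfloor\psi(\Gamma\xi_e)\le\Psi_\Gamma(T)$, so the $e$-th term is at most $Ce^2\Psi_\Gamma(T)$. Only a constant number of terms have $s_e<1$. Summing over $e\le E$ proves the main bound.

Finally, $\psi(\Gamma\xi_e)\to0$, so the second sum in (10) is also $o(T)$. ∎

## E Lower Bounds

### E.1 A Family of Problems

Fix coordinates $j\ne k$ and numbers $0<d\le\sigma\le1$. The input is scalar, and we write $y=\sigma(2x_j+u)$. The prior polytope consists of the models
$$x_{t+1}=(\mathbf e_k+p)\,y_t+w_t,\qquad p\in[0,1/\sigma]^n,$$
and the true model is $p=0$. Take $Q=I$, $R=\sigma^2$, $\kappa=2$ and $\gamma=1/2$. The constraints are
$$|\mathbf 1^\top x|\le n+d,\qquad\|x\|_\infty\le2,\qquad|u|\le4 .$$
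The gain $K_F=2\mathbf e_j^\top$ gives $y_t=0$ on every model, so Assumption 1 holds.

On the true model, $x_{t,j}=w_{t-1,j}$ for $t\ge1$, whatever the controller does. We also have
$$y^2+\sigma^2u^2=2\sigma^2x_j^2+2(y-\sigma x_j)^2.$$
Grouping $\|x_{t+1}\|^2$ with $\sigma^2u_t^2$ shows that $J_0=\operatorname{tr}\Sigma+2\sigma^2\Sigma_{jj}$, and that
$$\mathbb E\sum_{t<T}l(z_t)\ge(T-2)J_0+2\sum_{t=1}^{T-2}\mathbb E(y_t-\sigma w_{t-1,j})^2 .\tag{11}$$

Fix $t\ge1$. There is a coordinate $i$ with $\mathbb P(|w_i|>1-\xi(t))\le1/t$. To see this, let $a$ increase to $\xi(t)$ in the definition of $\xi$, and pass to a subsequence with a fixed minimizing coordinate. Define
$$\mathcal A_t=\{|w_{s,i}|\le1-\xi(t)\text{ for all }s\le t-2\},\qquad\mathcal B_t=\{|w_{t-1,i}|\le1-\xi(t)\},\qquad\mu_t=\frac{\xi(t)}{\sigma+\xi(t)} .$$
Then $\mathbb P(\mathcal A_t)\ge(1-1/t)^{t-1}\ge1/3$ and $\mathbb P(\mathcal B_t^c)\le1/t$. The event $\mathcal A_t$ is independent of $w_{t-1}$.

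**Lemma 6.** A surely safe algorithm run on the true model always has $|y_t|\le d$. On $\mathcal A_t\cap\mathcal B_t$, it has $|y_t|\le d(1-\mu_t)$.

*Proof.* On model $p$, the next disturbance could be $\operatorname{sgn}(y_t)\mathbf 1$. Sure safety therefore requires
$$(1+\mathbf 1^\top p)|y_t|\le d\tag{12}$$
after every history that model $p$ can produce. Taking $p=0$ gives the first claim.

Now let $p=(\xi(t)/\sigma)\mathbf e_i$. On $\mathcal A_t\cap\mathcal B_t$, the vectors $w_s-py_s$ with $s<t$ lie in $\mathbb W$, because $|y_s|\le d\le\sigma$. With these disturbances and the same random choices, model $p$ produces the observed history. Applying (12) gives the second claim. ∎

### E.2 Proof of Theorem 4

Take $d=\sigma$. The unconstrained optimal gain $K_0=\mathbf e_j^\top$ gives $y_t=\sigma w_{t-1,j}$ and belongs to $\mathcal K$. Hence $J^*=J_0$.

Let $\psi_j(\lambda)=\mathbb E(|w_j|-1+\lambda)_+^2$. By Lemma 6, on $\mathcal A_t\cap\mathcal B_t$,
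$$|y_t-\sigma w_{t-1,j}|\ge\sigma(|w_{t-1,j}|-1+\mu_t)_+.$$
The positive part is at most one, so removing $\mathcal B_t^c$ reduces its second moment by at most $1/t$. Equation (11) gives
$$\mathrm{Regret}(T)\ge\frac{2\sigma^2}3\sum_{t=1}^{T-2}\Big(\psi_j(\mu_t)-\frac1t\Big)-2J_0 .$$
Since $\sum_j\psi_j\ge\psi$, for each $T$ some $j$ satisfies $\sum_t\psi_j(\mu_t)\ge\frac1n\sum_t\psi(\mu_t)$.

It remains to choose $\sigma$. Take $\sigma\le1/(2\Gamma)$ small enough that $\psi(1/(1+2\Gamma\sigma))\ge\psi(1)/2$, which is possible by continuity. There are two cases.

- If $\Gamma\xi(t)\le1/2$, then $\sigma+\xi(t)\le1/\Gamma$, so $\mu_t\ge\Gamma\xi(t)$.
- Otherwise, $\mu_t\ge1/(1+2\Gamma\sigma)$.

In both cases, $\psi(\mu_t)\ge\frac12\psi(\Gamma\xi(t))$. Since $\Psi_\Gamma(T-2)\ge\Psi_\Gamma(T)-2$, the theorem follows, with one problem for each $j$. ∎

### E.3 Proof of Theorem 5

For (a) and (b), use the family of Section E.1 with $\sigma=1$, $d=1/2$, and $j$ maximizing $\Sigma_{jj}$. Then $\mu_t\ge\xi(t)/2$.

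**(a)** The gain $\frac32\mathbf e_j^\top$ gives $y_t=x_{t,j}/2$ and belongs to $\mathcal K$. Hence $J^*\le J_0+\Sigma_{jj}/2$.

An affine algorithm has $y_t=\ell_0+\ell^\top x_t$, with coefficients fixed before $w_{t-1}$ is revealed. The state $x_t$ can range over a full translate of $\mathbb W$, so (12) gives $\|\ell\|_1\le1/2$. On $\mathcal A_t$, the alternative model of Lemma 6 reproduces the history through stage $t-1$. Applying (12) to that model gives $\|\ell\|_1\le(1-\mu_t)/2$.

By the choice of $j$, $|\Sigma_{ij}|\le\Sigma_{jj}$ for all $i$. Thus $\mathbf e_j^\top\Sigma(\mathbf e_j-\ell)\ge(1-\|\ell\|_1)\Sigma_{jj}$. By Cauchy–Schwarz, the variance of $y_t-w_{t-1,j}$, conditional on the past and the coefficients, is at least
$$(1-\|\ell\|_1)^2\Sigma_{jj}\ge\tfrac14\Sigma_{jj}\big(1+2\mu_t\mathbb I_{\mathcal A_t}\big).$$
Substituting into (11) gives $\mathrm{Regret}(T)\ge\frac13\Sigma_{jj}\sum_{t=1}^{T-2}\mu_t-C$.

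**(b)** Safety on the true model forces $|y_t|\le1/2$. The optimal safe policy therefore clips $x_{t,j}$ to $[-1/2,1/2]$ to obtain $y_t$. Its average cost is $J_0+2\,\mathbb E(|w_j|-\frac12)_+^2$.

By Lemma 6, a surely safe algorithm has
$$(y_t-w_{t-1,j})^2\ge\big(|w_{t-1,j}|-\tfrac12\big)_+^2+\mu_t\big(|w_{t-1,j}|-\tfrac12\big)_+\mathbb I_{\mathcal A_t\cap\mathcal B_t}.$$
The last term has expectation at least $\frac{\mu_t}3\big(\mathbb E(|w_j|-\frac12)_+-\frac1t\big)$. By tightness, this is at least $c\mu_t$ for all large $t$. Substituting into (11) proves (b).

**(c)** We adapt the perturbation used by Simchowitz and Foster (2020) to bounded noise. Fix $j\neq k$, and consider the models
$$x_{t+1}=\mathbf e_k\big((2+h)x_{t,j}+(1+h)u_t\big)+w_t,\qquad h\in[0,1].$$
Take $Q=I$, $R=1$, $K_F=0$, $\kappa=6$, $\gamma=1/2$, and the constraints $\|z\|_\infty\le10$.

The unconstrained optimal policy is $u=-k_hx_j$, where
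$$k_h=1+\frac{h}{2+2h+h^2}\ge1+\frac h5.$$
This gain belongs to $\mathcal K$. Completing the square as in (11), the regret on model $h$ is at least
$$2\,\mathbb E_h\sum_{t=0}^{T-2}(u_t+k_hx_{t,j})^2-C .$$

Compare the models $0$ and $h=T^{-1/4}$. With $v_t=u_t+x_{t,j}$, their transitions differ by the shift $hv_t\mathbf e_k$. Let
$$c_0=\min\Big\{\frac1{32I_0},\ \frac{\Sigma_{jj}}{200}\Big\},\qquad \mathcal A=\Big\{\sum_{t=0}^{T-2}v_t^2\le c_0\sqrt T\Big\}.$$

Modify the algorithm to play $v_t=0$ from the first stage at which this budget would be exceeded. The event $\mathcal A$ says that the modification is never triggered, so it is determined by the modified trajectory and the random choices.

Backward induction over the stages, using $(1-s)(1-s')\ge1-s-s'$, shows that the two modified laws have Hellinger affinity at least $1-I_0h^2c_0\sqrt T=1-I_0c_0$. Their total variation distance is thus at most $\sqrt{2I_0c_0}\le1/4$.

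If $\mathbb P_0(\mathcal A)\le1/2$, the regret on model $0$ is at least $c_0\sqrt T-C$. Otherwise, $\mathbb P_h(\mathcal A)\ge1/4$. By the law of large numbers, for large $T$ both $\mathcal A$ and $\sum_{t\le T-2}x_{t,j}^2\ge\Sigma_{jj}T/2$ then hold with $\mathbb P_h$-probability at least $1/8$. On that event,
$$\sum_{t}\big(v_t+(k_h-1)x_{t,j}\big)^2\ge\frac{h^2}{50}\sum_tx_{t,j}^2-\sum_tv_t^2\ge\frac{\Sigma_{jj}}{200}\sqrt T .$$
So one of the two models has regret at least $c\sqrt T-C$. ∎

### E.4 Proof of Corollary 1

**(i)** If the bound is tight, apply the last statement of Theorem 3. If it is loose, then $\Psi_\Gamma(T)=\psi(1)T$ for large $\Gamma$. By Theorem 4, one of the $n$ problems forces regret at least $cT$ for infinitely many $T$.

**(ii)** The assumptions give $\xi(t)\asymp t^{-1/\beta}$ and $\psi(\lambda)\asymp\lambda^{\alpha+2}$. Hence, for each fixed $\Gamma$,
$$\Psi_\Gamma(T)\asymp\sum_{t\le T}t^{-(\alpha+2)/\beta}.$$
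The upper bound follows from Theorem 3, and optimality from Theorems 4 and 5(c).

For the product densities in the introduction, take a coordinate $k$ with $\beta_k>2$. The square root of its density is absolutely continuous on $\mathbb R$, with a square-integrable derivative. A shift by $s$ therefore changes this square root by $O(|s|)$ in $L^2$, which is the condition of Theorem 5(c). ∎
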